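# KOLMOGOROV-COMPLEXITY PRIORS ARE INCONSISTENT AT EVERY NOISY, NONCOMPUTABLE BINARY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be a sequence of independent fair bits, and let $\eta$ be a binary response with $P\{\eta=1\mid\xi\}=f(\xi)$. The measurable function $f$ is to be recovered from independent copies of $(\xi,\eta)$. Give each computable function $g$ prior mass of order $2^{-L(g)}$, where $L(g)$ is its prefix Kolmogorov complexity. This prior is consistent at computable $f$, at $f$ taking only the values 0 and 1, and nowhere else. The same dichotomy holds for almost sure convergence of the posterior mode, which is the ideal minimum description length estimate. At every noncomputable $f$, its squared $L_2$-error has $\limsup$ equal to $\int f(1-f)$, almost surely. So does that of the posterior mean, at Lebesgue-almost every $f$ depending on finitely many bits. Adding any positive multiple of $(\log L)^2$ to the code length restores consistency at every $f$. The results hold for every optimal prefix machine.

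## 1. Introduction

Our subject is the prior which weights each hypothesis by the length of its shortest program. We ask whether it protects against overfitting in the regression model of Diaconis and Freedman [5]. Let $\lambda$ be fair coin tossing on $C_\infty=\{0,1\}^\infty$; the coordinates of a point are its covariates. Let $\Theta$ be the set of measurable functions from $C_\infty$ to $[0,1]$, modulo null sets. For $f\in\Theta$, the law $P_f$ of the data is as follows.

(1.1) The pairs $(\xi(m),\eta(m))$, $m=1,2,\dots$, are independent, $\xi(m)$ has law $\lambda$, and $P_f\{\eta(m)=1\mid\xi(m)\}=f(\xi(m))$.

Write $\|\cdot\|$ and $\|\cdot\|_2$ for the norms of $L_1(\lambda)$ and $L_2(\lambda)$. The noise in $f$ is measured by
$$\sigma^2(f)=\int f(1-f)\,d\lambda .$$

To describe the priors, call a function in $\Theta$ a *table* if it takes rational values and depends only on the first $k$ covariates, for some $k$. The least such $k$ is its *depth*. A *rule* is a table with values in $\{0,1\}$. Tables are finite objects, so algorithms can read and write them.

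Suppose that certain finite binary strings $e$ are *names* of functions $g_e\in\Theta$. The named functions are the *hypotheses*, and they form a countable set $\Gamma$. We make two assumptions.

(1.2a) There is a partial computable $\psi$ such that, for every name $e$ and every $j\ge1$, $\psi(e,j)$ is a table with $\|\psi(e,j)-g_e\|\le1/j$.

(1.2b) There is an algorithm which, given a table, produces a name for it.

For instance, $\Gamma$ may be the set of all computable continuous functions, or of all computable points of $\Theta$, with programs as names. It may also be just the set of tables. Let $K$ be prefix complexity relative to any fixed optimal machine [10], and put
$$L(g)=\min\{K(e): g_e=g\}.\tag{1.3}$$
A *complexity prior* $\pi$ is a probability on $\Gamma$ whose weights satisfy, for some finite $C_0$,
$$C_0^{-1}2^{-L(g)}\le w(g)\le C_0\,2^{-L(g)}.\tag{1.4}$$

Let $\tilde\pi_n$ be the posterior after $n$ subjects, $\bar f_n$ its mean, and $\hat f_n$ its mode. Ties may be broken in any way. When $w$ is proportional to $2^{-L}$, the mode minimizes $L(g)$ plus the code length of the responses under $g$. It is then the minimum complexity estimate of Barron and Cover [1]. As in [5], $\pi$ is *consistent at* $f$ if $\tilde\pi_n\{g:\|g-f\|<\varepsilon\}\to1$ almost surely $[P_f]$, for each $\varepsilon>0$.

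Conditions (1.1) and (1.2) are in force throughout. There are four theorems.

**(1.5) THEOREM.** *Suppose* (1.4). *Then $\pi$ is consistent at $f$ if and only if $f\in\Gamma$ or $\sigma^2(f)=0$. Moreover, there is a $c>0$, not depending on $f$, such that for every $f\notin\Gamma$,*
$$\limsup_{n\to\infty}P_f\big\{\tilde\pi_n\{\text{rules}\}\ge c\big\}=1 .$$

**(1.6) THEOREM.** *Suppose* (1.4).

(a) *If $f\in\Gamma$, then $\hat f_n=f$ for all large $n$, almost surely $[P_f]$.*

(b) *If $f\notin\Gamma$, then $\limsup_n\|\hat f_n-f\|_2^2=\sigma^2(f)$, almost surely $[P_f]$.*

**(1.7) THEOREM.** *Suppose* (1.4), *and fix $k\ge0$. For Lebesgue-almost every $f$ depending only on the first $k$ covariates, $\limsup_n\|\bar f_n-f\|_2^2=\sigma^2(f)$, almost surely $[P_f]$.*

**(1.8) THEOREM.** *Fix $a>0$, and suppose* (1.4) *with $L+a(\log L)^2$ in place of $L$. Then, at every $f\in\Theta$, the prior is consistent, and $\hat f_n$ and $\bar f_n$ converge to $f$ in $L_2$, almost surely $[P_f]$.*

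Consistency when $f\in\Gamma$ or $\sigma^2(f)=0$ follows from classical arguments [6], [12]. The new content of (1.5) and (1.6) is that there are no other cases. Suppose, for example, that the responses are tosses of a $p$-coin, unrelated to the covariates. If $p$ is not computable, the minimum description length estimate comes arbitrarily close, infinitely often, to claiming that the covariates determine the response. For almost every $p$, so does the posterior mean. The model is not at fault, since $\pi$ charges every Kullback–Leibler neighborhood of every $f$.

The starting point is the counterexample in [4] and [5]. The hierarchical priors there, with uniform success probabilities, can fail only at $f\equiv1/2$; Coram and Lalley [3] found the same for random step functions. The failure occurs because a random table with mean $1/2$ predicts exactly as the constant $1/2$ does, until two subjects fall in one cell. Diaconis and Freedman expected consistency to be the usual state of affairs for hierarchical priors. For complexity priors the picture is reversed, because every hypothesis has such imitators.

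That observation is not yet a proof. An imitator must be told how fine its cells should be, and the cost of this information tends to infinity with $n$. Lemmas (3.2) and (3.4) show that when $f\notin\Gamma$, there are infinitely many occasions on which the information comes at bounded cost. For the mode there is a second difficulty: a *single* rule must fit the data, again with only bounded loss in code length. Lemma (3.7) supplies it.

Section 2 computes the posterior and disposes of the classical cases. Section 3 has the main lemmas. The four theorems are proved in Sections 4–7.

Priors based on program length go back to Solomonoff [13]; see Hutter [9] for a survey. Barron and Cover [1] proved (1.6a) and weak convergence of the mode. For convergence in norm when the truth is not in $\Gamma$, they assumed $\sum w(g)^\alpha<\infty$ for some $\alpha<1$. Kolmogorov complexity violates this condition, and the customary repair multiplies $L$ by a constant larger than 1. The weights in (1.8) still violate it. Related conditions for the posterior are in [2] and [17]. Zhang [18] showed that convergence can be very slow without the multiplier. Inconsistency is known for specially built priors [2], and under misspecification [8]. We know of no earlier determination of whether Kolmogorov complexity itself is consistent.

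Vereshchagin and Vitányi [15] showed that, for an individual string, overfitted models tie with the best model up to logarithmic terms. That precision does not identify the minimizer. The on-line covering in (3.7), and the replacement of complex models by simple ones in Section 7, follow ideas in [15] and [16]. Short programs which interpolate a sample are studied by Manoj and Srebro [11] and by Epstein [7]. The use of midpoints in (3.4) is a standard device; see [14].

## 2. Computing the posterior

A *record* is a finite sequence $D$ of pairs $(x_m,y_m)\in C_\infty\times\{0,1\}$. The data on the first $n$ subjects form the record $D_n$. Put
$$p_g(x,1)=g(x),\qquad p_g(x,0)=1-g(x),\qquad p_g(D)=\prod_m p_g(x_m,y_m).$$
A rule $h$ *fits* $D$ if $h(x_m)=y_m$ for all $m$, that is, if $p_h(D)=1$. Let $\operatorname{vol}$ be the measure on records which equals $(\lambda\times\text{counting measure})^n$ on those of length $n\ge 0$. Under $P_g$, the record $D_n$ has density $p_g$. Set
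$$S_n=\sum_{g\in\Gamma}w(g)p_g(D_n),\qquad W_n=\max_{g\in\Gamma}w(g)p_g(D_n).\tag{2.1}$$
Then $\tilde\pi_n\{g\}=w(g)p_g(D_n)/S_n$, and the modes are the hypotheses which attain $W_n$.

We use standard properties of $K$, found in Chapters 3 and 4 of [10]. Kraft's inequality says that $\sum_z2^{-K(z)}\le1$. So at most $2^k$ hypotheses have $L(g)\le k$. A function is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational-valued functions; $2^{-K}$ is an example. The *coding theorem* says:

(2.2) If $\mu\ge0$ is lower semicomputable and $\sum_z\mu(z)<\infty$, then $\mu(z)\le C2^{-K(z)}$ for all $z$.

Here and below, $c$ and $C$ are positive finite constants which may change from line to line. In particular, $K(i)\le i+C$ for integers $i\ge0$. By (1.2b), $L(u)\le K(u)+C$ for tables $u$.

For a table $v$ and rational $0<\varepsilon\le1$, define the *smoothed* table $v_\varepsilon=(v+\varepsilon)/(1+2\varepsilon)$. Note that $p_{v_\varepsilon}\ge\varepsilon/3$ and $v_\varepsilon(1-v_\varepsilon)\ge v(1-v)$.

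**(2.3) LEMMA.** *Let $g\in\Theta$.*

(a) *If $|g-v|\le\varepsilon$ at $\xi(1),\dots,\xi(n)$, then $p_g(D_n)\le(1+2\varepsilon)^np_{v_\varepsilon}(D_n)$.*

(b) *If $\|g-v\|\le\varepsilon^2$, then $p_g(x,y)\le\rho(x)p_{v_\varepsilon}(x,y)$, where $\rho\ge1$ and $\int\rho\le1+5\varepsilon$.*

*Proof.* We have $p_g\le p_v+|g-v|$ and $p_v+\varepsilon=(1+2\varepsilon)p_{v_\varepsilon}$. This gives (a). For (b), take $\rho=(1+2\varepsilon)(1+|g-v|/\varepsilon)$. ∎

The next lemma is the mechanism behind the high zone in [5].

**(2.4) LEMMA.** *Let $v\in\Theta$ depend only on the first $k$ covariates. Let $h$ be a random rule on these covariates, whose $2^k$ values are independent, with $\mathrm Eh(x)=v(x)$. If no two $x_m$ in $D$ agree in their first $k$ bits, then $\mathrm E\,p_h(D)=p_v(D)$.*

*Proof.* The factors of $p_h(D)$ are independent. ∎

The following is Schwartz's argument [12].

**(2.5) LEMMA.** *Let $w$ be any prior on $\Gamma$ which charges every table. Fix $f\in\Theta$, a measurable $\phi$ with $|\phi|\le1$, and $\delta>0$. Almost surely $[P_f]$:*

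(a) *$W_n\ge\exp(-\delta n)\,p_f(D_n)$ for all large $n$;*

(b) *the hypotheses with $|\int(g-f)\phi|>\delta$ contribute $o(W_n)$ to $S_n$.*

*Proof.* By (2.3b), some table $u$ has $\mathrm E_f\log(p_f/p_u)<\delta$. The strong law gives (a).

For (b), let $A_n$ be the event that $n^{-1}\sum_{m\le n}\eta(m)\phi(\xi(m))$ is within $\delta/2$ of $\int f\phi$. Almost surely, $A_n$ occurs for all large $n$. For the hypotheses in question, $P_g(A_n)\le2\exp(-n\delta^2/8)$ by Hoeffding's inequality. If $X_n$ is their contribution, then $\mathrm E_f\{1_{A_n}X_n/p_f(D_n)\}$ obeys the same bound. By the Borel–Cantelli lemma, $X_n/p_f(D_n)$ decays exponentially. Now use (a) with a smaller $\delta$. ∎

We apply this to the identity
$$\|g-f\|_2^2=\sigma^2(f)-\sigma^2(g)+\int(g-f)(1-2f).\tag{2.6}$$

**(2.7) COROLLARY.** *Suppose* (1.4).

(a) *For $g_n=\hat f_n$ or $\bar f_n$, almost surely $\|g_n-f\|_2^2=\sigma^2(f)-\sigma^2(g_n)+o(1)$.*

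(b) *If $\sigma^2(f)=0$, then $\pi$ is consistent at $f$, and $\hat f_n\to f$ almost surely.*

(c) *If $f\in\Gamma$, then $\tilde\pi_n\{f\}\to1$ almost surely.*

*Proof.* For (a) and (b), use (2.5b) with $\phi=1-2f$. Claim (c) is Doob's theorem [6]: the countably many $P_g$ are mutually singular, so the martingale $\tilde\pi_n\{f\}$ tends to 1 on a set of $P_f$-probability 1. ∎

## 3. Some estimates

Assume (1.4) from now through Section 6. Let $t_0=2$ and $t_{i+1}=2^{t_i}$. Every polynomial in $t_i$ is $o(t_{i+1})$.

**(3.1) DEFINITION.** List $\Gamma$, without repetitions, in order of nondecreasing $L$. Let $d(g)>0$ be the $L_1$-distance from $g$ to the nearest of its predecessors, with $d=1$ for the first hypothesis. Put
$$\Gamma_i=\{g\in\Gamma: L(g)\le t_i\text{ and }d(g)\ge1/t_i\}.$$
The *epoch* $J(g)$ is the least $i$ with $g\in\Gamma_i$.

The sets $\Gamma_i$ increase to $\Gamma$. There are at most $t_{i+1}$ hypotheses in $\Gamma_i$, and any two are at least $1/t_i$ apart. We do not assume that the ordering or the epoch can be computed. Nevertheless, the epoch can be described at bounded extra cost, if we settle for an approximation to $g$.

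**(3.2) LEMMA.** *For each $g\in\Gamma$ there is a table $g^*$ with*
$$\|g-g^*\|\le1/t_{J(g)+6}\quad\text{and}\quad K(g^*,J(g))\le L(g)+C.$$
*The map $g\mapsto(g^*,J(g))$ is one-to-one.*

*Proof.* The last claim follows from the separation of $\Gamma_i$. Write $i=J(g)$ and $k=L(g)$. Suppose first that $i=0$ or $k>t_{i-1}$. Take a program of length $k$ for a name $e$ of $g$. Its length determines $i$, so $g^*=\psi(e,t_{i+6})$ will do. In the remaining case,
$$k\le t_{i-1}\quad\text{and}\quad 1/t_i\le d(g)<1/t_{i-1}.$$

Strings which are not names need some care. Suppress the output $\psi(e,j)$ unless $\psi(e,1),\dots,\psi(e,j)$ are all tables, with $\|\psi(e,a)-\psi(e,b)\|\le1/a+1/b$ for $a,b\le j$. Names are unaffected. Let $G_e$ be the limit of the remaining outputs if there are infinitely many, the last output if there are finitely many, and 0 if there are none. Then $\|\psi(e,j)-G_e\|\le2/j$ whenever $\psi(e,j)$ is defined.

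Let $E_k=\{e:K(e)\le k\}$. These sets can be enumerated uniformly in $k$, and $\sum_k2^{-k}|E_k|\le2$ by Kraft's inequality. For every $i\ge1$ and $k\le t_{i-1}$, we enumerate a list $V_{k,i}$ of tables. Write $v(e)=\psi(e,t_{i+7})$. Say that $e,e'\in E_k$ are *partners* if $v(e)$ and $v(e')$ are defined and
$$1/(2t_i)\le\|v(e)-v(e')\|\le2/t_{i-1}.$$
When $e$ is first found to have a partner, add $v(e)$ to the list, unless it is within $1/(2t_{i+6})$ of a table already there.

Our $g$ and its nearest predecessor have names in $E_k$, and these names are partners. So some $g^*\in V_{k,i}$ is within $1/t_{i+6}$ of $g$.

Next we count the entries. Join $e,e'\in E_k$ at *scale* $a$ if $\|G_e-G_{e'}\|\le3/t_a$. Let $\kappa(a)$ be the number of connected components of the resulting graph. Then $\kappa$ is nondecreasing and at most $|E_k|$. Call the components at scale $i+7$ fine, and those at scale $i-1$ coarse. Since $|E_k|\le t_i$, any two tables $v(e)$ from one fine component are at distance at most
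$$(3t_i+4)/t_{i+7}<1/(2t_{i+6}).$$
Hence a fine component contributes at most one entry to $V_{k,i}$. Also, partners lie in different fine components but in the same coarse one. So a coarse component made of $r$ fine ones contributes nothing if $r=1$, and at most $r\le2(r-1)$ entries otherwise. Therefore
$$|V_{k,i}|\le2[\kappa(i+7)-\kappa(i-1)],\qquad\sum_i|V_{k,i}|\le16|E_k|.$$

The function $\mu(v,i)=\sum_k2^{-k}1\{v\in V_{k,i}\}$ is lower semicomputable, and its sum is at most 32. By (2.2), $K(g^*,i)\le k+C$. ∎

**(3.3) DEFINITION.** Fix $f$. A hypothesis $g$ is *beaten at stage* $i$ if there is a table $u$, with $0<u<1$ and $K(u)\le t_{i+2}$, such that
$$\mathrm E_f\sqrt{\frac{p_g(\xi,\eta)+1/t_{i+3}}{p_u(\xi,\eta)}}\le1-\frac1{t_{i+2}} .$$
Stage $i$ is *clear* if every member of $\Gamma_i$ is beaten at stage $i$.

A hypothesis beaten at one stage is beaten at all later stages.

**(3.4) LEMMA.** *If $f\notin\Gamma$, there are infinitely many clear stages.*

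*Proof.* Let $g,g'\in\Theta$ and $q=(g+g')/2$, so that $p_g/p_q\le2$; read $0/0$ as 1. If $v$ is a table with $\|v-q\|\le\varepsilon^2$, then (2.3b) gives
$$\mathrm E_f\sqrt{(p_g+\delta)/p_{v_\varepsilon}}\le\mathrm E_f\sqrt{p_g/p_q}+8\varepsilon+\sqrt{3\delta/\varepsilon}.\tag{3.5}$$

We claim that, for large $i$, at most one member of $\Gamma_{i+1}$ is unbeaten at stage $i$. Let $g\ne g'$ belong to $\Gamma_{i+1}$. Use
$$\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4,\qquad z=(p_g-p_{g'})/(p_g+p_{g'}),$$
with $z=0$ when the denominator vanishes. Since $|z|\ge|g-g'|/2$, one of the two hypotheses, say $g$, has
$$\mathrm E_f\sqrt{p_g/p_q}\le1-\|g-g'\|_2^2/32\le1-1/(32t_{i+1}^2).$$
Let $e,e'$ be names of least complexity for $g,g'$. Put $\varepsilon=1/t_{i+2}$ and $\delta=1/t_{i+3}$, and let $v$ be the average of $\psi(e,t_{i+2}^2)$ and $\psi(e',t_{i+2}^2)$. For large $i$,
$$K(v_\varepsilon)\le2t_{i+1}+i+C\le t_{i+2},$$
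and the right side of (3.5) is at most $1-1/t_{i+2}$. This proves the claim.

Suppose now that for every large $i$, some $g_i\in\Gamma_i$ is unbeaten at stage $i$. Then $g_i$ and $g_{i+1}$ both lie in $\Gamma_{i+1}$, and neither is beaten at stage $i$. So they coincide, and a single $g\in\Gamma$ is never beaten. But $g\ne f$, and with $q=(f+g)/2$,
$$\mathrm E_f\frac{p_g}{p_q}=1-\int\sum_y\frac{(p_f-p_g)^2}{2(p_f+p_g)}\,d\lambda<1,$$
where terms with $p_f+p_g=0$ are omitted. By Jensen's inequality and (3.5) with a fixed small $\varepsilon$, one table beats $g$ at all large stages. This is a contradiction. ∎

Put $\varepsilon_j=1/t_{j+5}$.

**(3.6) LEMMA.** *As $i\to\infty$ through the clear stages, the following hold with $P_f$-probability tending to* 1.

(a) *For all $g\in\Gamma_i$ and all $n\ge t_{i+3}$,*
$$\prod_{m\le n}\big[p_g(\xi(m),\eta(m))+1/t_{i+3}\big]\le W_n/2 .$$

(b) *For all $g\in\Gamma\setminus\Gamma_i$, we have $|g-g^*|\le\varepsilon_{J(g)}/2$ at $\xi(1),\dots,\xi(t_{i+5})$.*

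*Proof.* Claim (a). Let $u$ beat $g$, and let $X_n$ be the displayed product divided by $p_u(D_n)$. Then $\sqrt{X_n}$ is a nonnegative supermartingale, with mean at most $\exp(-n/t_{i+2})$. If the inequality fails at $n$, then $X_n>w(u)/2\ge c/t_{i+3}$. By the maximal inequality, the chance of any failure is at most
$$Ct_{i+1}\sqrt{t_{i+3}}\exp(-t_{i+3}/t_{i+2})\to0.$$

Claim (b). By (3.2) and Markov's inequality, the chance of failure is at most
$$\sum_{j>i}t_{j+1}\cdot t_{i+5}\cdot2t_{j+5}/t_{j+6}\to0.\qquad∎$$

We turn to interpolation. A set of records is *elementary* if their lengths are bounded and, for some $k$, membership depends only on the $y_m$ and the first $k$ bits of the $x_m$. Such a set is a finite object, and its volume is a computable rational number.

**(3.7) LEMMA.** *Let $A_1\subset A_2\subset\cdots$ be elementary sets whose union $A$ has finite volume. There is a list of at most $4\operatorname{vol}(A)$ rules such that, for every $f\in\Theta$,*
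$$\sum_nP_f\{D_n\in A,\text{ but no listed rule fits }D_n\}\le1/4 .$$
*The list can be enumerated by an algorithm which is given the sequence $A_j$.*

*Proof.* Go through all pairs $(j,h)$, where $h$ is a rule. Add $h$ to the list if the records in $A_j$ which are fitted by $h$, and by no rule listed so far, have volume greater than $1/4$. These sets of records are disjoint for different entries, so the list has at most $4\operatorname{vol}(A)$ entries.

Let $B$ be the set of records in $A_j$ fitted by no rule on the completed list. By construction,
$$\int_Bp_h\,d\operatorname{vol}\le1/4\quad\text{for every rule }h.$$
The set $B$ is elementary. Suppose that it involves lengths at most $N$, and only the first $k$ covariates. Let $f_k$ be the conditional expectation of $f$ given those covariates. Then
$$\sum_nP_f\{D_n\in B\}=\int_Bp_{f_k}\,d\operatorname{vol}.$$
Draw $h$ as in (2.4), with mean $f_k$, on the first $k'\ge k$ covariates. Records in which two $x_m$ share their first $k'$ bits contribute at most $N^32^{-k'}$ to the last integral. On the others, $p_{f_k}=\mathrm Ep_h$. So the integral is at most $1/4+N^32^{-k'}$. Let $k'\to\infty$, and then $j\to\infty$. ∎

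**(3.8) LEMMA.** *Let $M=\sum_v\mu(v)p_v$, where $\mu\ge0$ has total mass $a\in(0,\infty)$ and is carried by tables with $\sigma^2(v)\ge\gamma>0$. Then*
$$\operatorname{vol}\{D:M(D)>2^{-b}\}\le2a2^b/\gamma .$$

*Proof.* Let $Q=\sum_v\mu(v)P_v/a$. The volume equals
$$a\,\mathrm E_Q\sum_{n\ge0}1\{M(D_n)>2^{-b}\}/M(D_n).$$
The sequence $M(D_n)$ is nonincreasing. Given $D_n$, the next subject follows a regression function $\bar v$ which is an average of the $v$'s. So $M$ falls by at least half with conditional probability at least $\int\min(\bar v,1-\bar v)\ge\sigma^2(\bar v)$. By concavity, this is at least $\gamma$. The expected time spent in $(2^{r-b},2^{r+1-b}]$ is therefore at most $1/\gamma$. Sum $a2^{b-r}/\gamma$ over $r\ge0$. ∎

## 4. The proof of Theorem (1.5)

At stage $i$, the hypotheses fall into three zones.

*Early zone:* $J(g)\le i$.

*Midzone:* $i<J(g)\le i+8$.

*High zone:* $i+8<J(g)$.

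At a clear stage, the early zone holds at most half the posterior, with high probability. We show that rules hold a fixed fraction of what the other two zones hold. The distinction between those two matters only in Section 5.

For a table $v$ and $j\ge0$, let $\Phi_{v,j}$ be the law of the random rule in (2.4), with mean $v_{\varepsilon_j}$, on the first $\max\{\operatorname{depth}v,\,t_{j+2}\}$ covariates. Apply (2.2) to the lower semicomputable function $h\mapsto\sum_{v,j}2^{-K(v,j)}\Phi_{v,j}\{h\}$. For every rule $h$,
$$w(h)\ge c\sum_{v,j}2^{-K(v,j)}\Phi_{v,j}\{h\}.\tag{4.1}$$

Let $f\notin\Gamma$, let $i$ be a large clear stage, and put $n=t_{i+3}$. With probability tending to 1, the events in (3.6) occur, and no two of $\xi(1),\dots,\xi(n)$ share their first $n$ bits. Then
$$\begin{aligned}
\sum_{\text{rules }h}w(h)p_h(D_n)&\ge c\sum_{j>i}\sum_v2^{-K(v,j)}p_{v_{\varepsilon_j}}(D_n)&&\text{by (4.1) and (2.4)}\\
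&\ge c\sum_{g\in\Gamma\setminus\Gamma_i}w(g)p_g(D_n)&&\text{by (3.2), (3.6b) and (2.3a)}\\
&\ge cS_n&&\text{by (3.6a).}
\end{aligned}$$
The second line uses the fact that $g\mapsto(g^*,J(g))$ is one-to-one, and that $(1+2\varepsilon_j)^n\le2$ for $j>i$. None of the constants depends on $f$.

With (3.4), this proves the displayed assertion of (1.5). Every rule is at $L_1$-distance at least $\sigma^2(f)$ from $f$. So, if $\sigma^2(f)>0$, consistency fails, even in probability. The remaining cases are covered by (2.7). ∎

## 5. The proof of Theorem (1.6)

By (2.7), we may suppose that $f\notin\Gamma$ and $\sigma^2(f)>0$. We have to show that $\liminf\sigma^2(\hat f_n)=0$ almost surely.

Fix $\beta>0$ so small that $B=\{\beta\le f\le1-\beta\}$ has positive measure, and fix a rational $\gamma\in(0,1/4)$. At stage $i$, put
$$b=t_{i+4},\qquad\varepsilon=1/t_{i+6},\qquad\mu_i(v)=\sum_{j=i+1}^{i+8}2^{-K(v,j)}.$$
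Then $\sum_{i,v}\mu_i(v)\le8$. Define
$$M(D)=\sum\{\mu_i(v)p_{v_\varepsilon}(D):v\text{ a table with }\sigma^2(v)\ge\gamma\}.$$
Let $M'\le M$ be the part of this sum for which $\int_Bv(1-v)\ge\gamma$. The mixture $M$ does not involve $f$, although $M'$ does.

The first step shows that a noisy mode is always dominated by the midzone.

**(5.1) LEMMA.** *There is a constant $C_1$ for which the following holds with $P_f$-probability tending to* 1, *as $i\to\infty$ through the clear stages. If $t_{i+3}\le n\le t_{i+5}$, and some mode $g$ at time $n$ has $\int_Bg(1-g)\ge2\gamma$, then $W_n\le C_1M'(D_n)$.*

*Proof.* Comparison with the constant $1/2$ shows that a mode has $w(g)\ge c2^{-n}$. For large $i$, therefore, $L(g)\le t_{i+6}$. There are at most $t_{i+7}$ such hypotheses.

Starting from any one of them, move repeatedly to the nearest predecessor, as long as it is closer than $1/t_{i+8}$. The walk ends at a hypothesis $g'$ with
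$$g'\in\Gamma_{i+8},\qquad L(g')\le L(g),\qquad\|g-g'\|\le t_{i+7}/t_{i+8}.$$
By Markov's inequality, except with probability $2t_{i+7}^4/t_{i+8}$, all these pairs satisfy $|g-g'|\le\varepsilon/2$ at $\xi(1),\dots,\xi(t_{i+5})$. Suppose that this is so, and that the events in (3.6) occur.

Let $g$ be the mode in the statement. If $g'$ were in the early zone, (3.6a) would give $W_n\le p_g(D_n)\le W_n/2$, which is impossible. So $g'$ is in the midzone. Put $v=(g')^*$. By (3.2), $w(g)\le C\mu_i(v)$. By (3.6b), $|g-v|\le\varepsilon$ at the observed covariates, so $p_g(D_n)\le2p_{v_\varepsilon}(D_n)$. Finally, $\|g-v\|\le\gamma$ for large $i$, so $v$ appears in $M'$. ∎

Let $\tau$ be the first $n$ with $M(D_n)\le2^{-b}$.

**(5.2) LEMMA.** *There is a $c_1>0$ with the following property. For each fixed $s$, with $P_f$-probability at least $3/4-o(1)$ as $i\to\infty$, we have $t_{i+3}\le\tau\le t_{i+5}-s$, and $D_\tau$ is fitted by a rule $h$ with $w(h)\ge c_12^{-b}$.*

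*Proof.* The term $v\equiv1/2$ gives $M(D_n)\ge c2^{-i-n}$. So $\tau\ge t_{i+3}$ for large $i$. Each table in $M$ has $\mathrm E_fp_{v_\varepsilon}(\xi,\eta)\le1-\sigma^2(v_\varepsilon)\le1-\gamma$. Hence
$$P_f\{\tau>n\}\le8\cdot2^b(1-\gamma)^n,$$
which tends to 0 for $n=t_{i+5}-s$.

Let $A$ consist of the records obtained by adding one subject to a record $D$ with $M(D)>2^{-b}$. For large $i$, $D_\tau\in A$ almost surely. By (3.8),
$$\operatorname{vol}(A)\le(4/\gamma)\,2^b\sum_v\mu_i(v).$$
Approximating $M$ from below by finite sums, and bounding the lengths, we obtain $A$ as an increasing union of elementary sets, computably in $i$. Let $H_i$ be the list given by (3.7). With probability at least $3/4$, one of its rules fits $D_\tau$.

The function $h\mapsto\sum_i2^{-t_{i+4}}1\{h\in H_i\}$ is lower semicomputable, and its sum is at most $128/\gamma$. By (2.2), $w(h)\ge c_12^{-b}$ for all $h\in H_i$, where $c_1$ does not depend on $i$. ∎

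At time $\tau$, the rule is within a constant factor of the noisy hypotheses. A bounded run of luck now puts it ahead. Choose $s$ with
$$2C_1(1-\gamma)^s<c_1 .$$
Condition on $D_\tau$, suppose that the event in (5.2) occurs, and let $h$ be the first rule in $H_i$ which fits $D_\tau$.

With probability $\lambda(B)^s$, the next $s$ covariate sequences fall in $B$. Each table $v$ in $M'$ satisfies
$$\frac1{\lambda(B)}\int_Bp_{v_\varepsilon}(x,h(x))\,\lambda(dx)\le1-\gamma .$$
Given that they fall in $B$, Markov's inequality shows that, with probability at least $1/2$, labeling them by $h$ would make $M'\le2(1-\gamma)^s2^{-b}$. Given the covariates, the actual responses agree with $h$ with probability at least $\beta^s$. If all this happens, then at $n=\tau+s$,
$$W_n\ge w(h)\ge c_12^{-b}>C_1M'(D_n).$$

Let $F_n$ be the event that every mode at time $n$ has $\int_Bg(1-g)<2\gamma$. By (5.1), along the clear stages,
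$$P_f\{F_n\text{ occurs for some }n\ge t_{i+3}\}\ge\tfrac38\,[\beta\lambda(B)]^s-o(1).$$
By (3.4), $F_n$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the subjects. By the Hewitt–Savage law, its probability is 1.

It remains to consider the complement of $B$. Apply (2.5b) with $\phi=1\{f<\beta\}-1\{f>1-\beta\}$:
$$\int_{B^c}\hat f_n(1-\hat f_n)\le\int_{\{f<\beta\}}\hat f_n+\int_{\{f>1-\beta\}}(1-\hat f_n)\le\beta+o(1).$$
Thus $\liminf\sigma^2(\hat f_n)\le2\gamma+\beta$ almost surely. Let $\beta$ and $\gamma$ tend to 0, and use (2.7a). ∎

## 6. The proof of Theorem (1.7)

To move the mean, a rule must compete with the sum $S_n$ rather than the maximum $W_n$. We bound $S_n$ from above and then produce the rule.

Identify the functions of the first $k$ covariates with the points $\theta$ of $[0,1]^{2^k}$. Let
$$R(D)=\int p_\theta(D)\,d\theta,\qquad Q=\int P_\theta\,d\theta .$$
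Thus $R$ is the predictive probability for the uniform prior of order $k$ in [5]. Put
$$\mu_r=2^{-K(r)},\qquad T_l=\sum_{r\ge l}\mu_r,$$
so that $c2^{-l}\le T_l\le1$. Constants in this section may depend on $k$.

**(6.1) LEMMA.** *Let $F_{l,a}$ be the event that $S_n>aT_lR(D_n)$ for some $n\ge t_l$. For almost every $\theta$,*
$$\lim_{a\to\infty}\liminf_{l\to\infty}P_\theta(F_{l,a})=0 .$$

*Proof.* The total weight of the halting programs of length $r$ is lower semicomputable and summable in $r$. By (2.2), it is at most $C\mu_r$. So the hypotheses with $L(g)\ge l$ have prior mass at most $CT_l$. Their contribution to $S_n/R(D_n)$ is a nonnegative $Q$-martingale. The $Q$-probability that it ever exceeds $aT_l/2$ is at most $C/a$.

For any one hypothesis $g$, let $A$ be the event that the mean of the first $n$ responses is within $n^{-1/3}$ of $\int g$. By Chebyshev's inequality, $P_g(A^c)\le n^{-1/3}$. Since $\int\theta\,d\lambda$ has a bounded density when $\theta$ is uniform, $Q(A)\le Cn^{-1/3}$. By the Cauchy–Schwarz inequality,
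$$\mathrm E_Q\sqrt{p_g(D_n)/R(D_n)}\le\sqrt{Q(A)}+\sqrt{P_g(A^c)}\le Cn^{-1/6}.$$
The square root is a $Q$-supermartingale. So the chance that $p_g(D_n)>T_lR(D_n)$, for some $n\ge t_l$ and some $g$ with $L(g)<l$, is at most
$$C2^lT_l^{-1/2}t_l^{-1/6}\to0.$$

Hence $\limsup_lQ(F_{l,a})\le C/a$ for $a\ge2$. Fatou's lemma completes the proof, because $F_{l,a}$ decreases in $a$. ∎

**(6.2) LEMMA.** *Let $f$ depend only on the first $k$ covariates, with $\beta\le f\le1-\beta$ for some $\beta>0$. There is a $c_2>0$ such that, for all large $l$, with $P_f$-probability at least $c_2$, there are a time $n\ge t_l$ and a rule $h$ with $w(h)p_h(D_n)\ge c_2T_lR(D_n)$.*

*Proof.* Put $q_r=t_{r+2}-2$. Let $G_r$ be the set of tables on the first $k$ covariates with values in $\{1,\dots,q_r\}/t_{r+2}$, and let $N_r=|G_r|$. Round each coordinate of $\theta$ down to a multiple of $1/q_r$, and use (2.3a) with $\varepsilon=1/q_r$. This gives
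$$R(D_n)\le\frac8{N_r}\sum_{v\in G_r}p_v(D_n)\quad\text{for }n\le q_r.\tag{6.3}$$

Assign to the pairs $(r,v)$ with $v\in G_r$, in a computable way, disjoint blocks of covariates beyond the first $k$. The block for $(r,v)$ has length $t_{r+1}$. Read it as a binary fraction $U$, and define the rule $h_{r,v}=1\{U<v\}$. Given the first $k$ covariates, these rules are independent, and $h_{r,v}$ has mean $v$. By (2.2),
$$w(h_{r,v})\ge c\mu_r/N_r .$$

For $r\ge l$, let $\tau_r$ be the first $n$ with $R(D_n)\le\mu_r/(N_rT_l)$. This threshold lies between $c2^{-r}/N_r$ and $1/N_r$, and $\log N_r$ is of order $t_{r+1}$. By Laplace's rule of succession and the strong law, almost surely
$$\beta/2\le R(D_{n+1})/R(D_n)\le1-\beta/2\quad\text{for all large }n.$$
So, with probability tending to 1 as $l\to\infty$, we have for all $r\ge l$
$$t_r\le\tau_r\le q_r\quad\text{and}\quad R(D_{\tau_r})\ge\frac{\beta\mu_r}{2N_rT_l}.\tag{6.4}$$

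Condition on all the responses and on the first $k$ covariates of every subject. This fixes the $\tau_r$, and leaves the other covariates independent and fair. The events "$h_{r,v}$ fits $D_{\tau_r}$" are then independent, with probabilities $p_v(D_{\tau_r})$. If (6.4) holds, then by (6.3) these probabilities add up to at least
$$\sum_{r\ge l}\frac{\beta\mu_r}{16T_l}=\frac\beta{16}.$$
So one of the events occurs with probability at least $1-\exp(-\beta/16)$. The rule in question has $w(h_{r,v})\ge cT_lR(D_{\tau_r})$. ∎

*Proof of Theorem* (1.7). Almost every $f$ satisfies the conclusion of (6.1), and the condition of (6.2) for some $\beta$. Fix such an $f$, and choose $a$ with $\liminf_lP_f(F_{l,a})<c_2/2$. For infinitely many $l$, with probability at least $c_2/2$, some rule $h$ has posterior mass at least $c_2/a$ at some time $n\ge t_l$. Stop at the first such time.

Fix $0<\delta<1$, and choose $s$ with $2a(1-\delta)^s\le c_2\delta$. Note that
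$$\int p_g(x,h(x))\,\lambda(dx)=1-\|g-h\|.$$
With probability at least $1/2$, labeling the next $s$ subjects by $h$ would multiply the contribution of $\{g:\|g-h\|>\delta\}$ to $S_n$ by at most $2(1-\delta)^s$. The contribution of $h$ would not change. Given the covariates, the responses do agree with $h$ with probability at least $\beta^s$.

In that event, the posterior puts mass at least $1-\delta$ within $\delta$ of $h$. Hence $\sigma^2(\bar f_{n+s})\le\|\bar f_{n+s}-h\|\le2\delta$. So $\liminf\sigma^2(\bar f_n)\le2\delta$ with probability at least $c_2\beta^s/4$, and therefore almost surely, by the Hewitt–Savage law. Let $\delta\to0$, and use (2.7a). ∎

## 7. The proof of Theorem (1.8)

We first show that hypotheses of complexity $o(n)$ are never more than $O(\log n)$ bits behind. The extra penalty then decides in their favor. Let
$$S_n^0=\sum_{g\in\Gamma}2^{-L(g)}p_g(D_n),\qquad M(D)=\sum_{\text{tables }u}2^{-K(u)}p_u(D).$$

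**(7.1) LEMMA.** *For every $f\in\Theta$, almost surely $[P_f]$, there are tables $v_n$ with $L(v_n)=o(n)$ and*
$$2^{-L(v_n)}p_{v_n}(D_n)\ge cn^{-10}S_n^0\quad\text{for all large }n.$$

*Proof.* First we pass to tables. Let $u(e,n)$ be $\psi(e,n^44^{|e|})$, smoothed with $\varepsilon=1/n$. The chance that $|g_e-\psi(e,n^44^{|e|})|>1/n$ at one of $\xi(1),\dots,\xi(n)$, for some name $e$, is at most $2/n^2$. By (2.3a) and the Borel–Cantelli lemma, eventually $p_{g_e}(D_n)\le8p_{u(e,n)}(D_n)$ for all names $e$. Apply (2.2) to the image of the weights $n^{-2}2^{-K(e)}$ under the partial computable map $(e,n)\mapsto u(e,n)$. Almost surely, for large $n$,
$$S_n^0\le Cn^2M(D_n).\tag{7.2}$$

For $0\le r\le n$ we enumerate a list $V_{n,r}$ of tables. Let $M_j\uparrow M$ be computable finite approximations with rational weights. Go through all pairs $(j,v)$, where $v$ is a table. Let $F$ be the maximum of $p_u$ over the tables $u$ listed so far, starting with $F=0$. Add $v$ to the list if
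$$P_v\{2F(D_n)<p_v(D_n)<2^rM_j(D_n)\}>n^{-3}.$$
Each addition increases $\int\min(F,2^rM)\,d\operatorname{vol}$, taken over records of length $n$, by at least $n^{-3}/2$. That integral is at most $2^r$. So $|V_{n,r}|\le2^{r+1}n^3$, and (2.2) gives
$$2^{-L(v)}\ge c2^{-r}n^{-6}\quad\text{for }v\in V_{n,r}.\tag{7.3}$$

Let $F_{n,r}$ be the final value of $F$. With $F=F_{n,r}$, the displayed probability is at most $n^{-3}$ for every $j$ and $v$. Let $j\to\infty$, and then let $v\to f$ almost everywhere. The inequalities defining the event are strict, so Fatou's lemma yields
$$P_f\{2F_{n,r}(D_n)<p_f(D_n)<2^rM(D_n)\}\le n^{-3}.$$
Almost surely, for large $n$, none of these events occurs for $r\le n$.

Let $r_n$ be the least integer $r\ge0$ with $p_f(D_n)<2^rM(D_n)$. Then $r_n=o(n)$, by the proof of (2.5a). So eventually some $v_n\in V_{n,r_n}$ has $p_{v_n}(D_n)\ge p_f(D_n)/2$. Moreover, eventually
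$$M(D_n)\le n^22^{-r_n}p_f(D_n).$$
For $r_n\ge1$ this follows from minimality. For $r_n=0$ it follows from $\mathrm E_f\{M(D_n)/p_f(D_n)\}\le1$ and the Borel–Cantelli lemma. Now combine (7.2) and (7.3). ∎

*Proof of Theorem* (1.8). Define $S_n$ and $W_n$ by (2.1), with the new weights. Fix $\varepsilon>0$, and put $\delta=\varepsilon^2/8$. It is enough to show that the hypotheses with $\|g-f\|>\varepsilon$ contribute $o(W_n)$ to $S_n$, almost surely.

Each of them satisfies
$$\mathrm E_f\sqrt{p_g(D_n)/p_f(D_n)}\le(1-\varepsilon^2/4)^n.$$
At most $2^{\delta n}$ of them have $L(g)\le\delta n$. If $X_n$ is the contribution of these, then $\mathrm E_f\sqrt{X_n/p_f(D_n)}\le\exp(-\delta n)$. By the Borel–Cantelli lemma and (2.5a), $X_n=o(W_n)$.

The hypotheses with $L(g)>\delta n$ contribute at most $C2^{-a(\log\delta n)^2}S_n^0$. On the other hand, (7.1) gives
$$W_n\ge c\,2^{-a(\log L(v_n))^2}n^{-10}S_n^0 .$$
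Since $1\le L(v_n)=o(n)$,
$$\frac{(\log\delta n)^2-(\log L(v_n))^2}{\log\delta n}\ge\log\frac{\delta n}{L(v_n)}\to\infty .$$
So this contribution is $o(W_n)$ as well. ∎

*Discussion.* Theorems (1.6) and (1.7) concern almost sure convergence. We have not determined whether the mode or the mean converges in probability, or whether the mean fails at every noisy $f\notin\Gamma$. The penalty $(\log L)^2$ is not claimed to be the smallest that works. Finally, our priors are discrete; nothing is asserted about the continuous universal mixtures defined by monotone machines.
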